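# Constraint Preserving Rounding in Discrete MRFs with Selfish Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Label decomposition gives lower bounds for MAP-inference in Markov random fields (MRFs) with global linear constraints, but it does not give labelings that obey the constraints. We show how to obtain such labelings for any number of labels. Our main tool is a rounding scheme that, up to absolute constants, keeps neighbors together as well as Kleinberg–Tardos rounding and preserves linear statistics as well as Beck–Fiala rounding. For attractive selfish potentials it handles equality constraints with coefficients of any sign. It also meets label capacities within a factor $2+\varepsilon$, nearly matching the factor 2 known for graphs without edges. On grids with edge weights of bounded ratio we give a constant-factor approximation that meets all prescribed class areas exactly. For arbitrary metric potentials and any number of packing constraints we give a polynomial-time algorithm with polylogarithmic loss in both the energy and the constraints.

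## 1 Introduction

Prior knowledge about a labeling is often global. One may know the area of each object in an image, its mean intensity, or the amount of a resource that each class may use. Such knowledge couples all the nodes of an MRF and invalidates the guarantees of standard inference algorithms.

Consider a graph $G=(\mathcal V,\mathcal E)$ on $n$ nodes, labels $t_j\in\{1,\dots,P\}$, and the energy

$$E(t)=\sum_{j\in\mathcal V}\theta_{jt_j}+\sum_{(i,j)\in\mathcal E}\big(w_{ij}+C_{ij,t_i}[t_i=t_j]\big),\qquad \theta_{jp}\in[0,\infty],\quad -w_{ij}\le C_{ij,p}\le0. \tag{1}$$

These are the attractive *selfish* potentials of Vetrov and Osokin [25], shifted by constants to be non-negative. The Potts model is the case $C_{ij,p}=-w_{ij}$. Write $y_{jp}=[t_j=p]$. Global constraints are equalities or inequalities on the coordinates of a vector of statistics

$$A(y)=\sum_{j,p}a_{jp}y_{jp},\qquad a_{jp}\in\mathbb R^M. \tag{2}$$

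Without constraints the Potts energy can be approximated within a factor 2 [9, 14]. Practical methods for global constraints rely mostly on Lagrange multipliers [16, 21, 22, 25, 26]. In particular, label decomposition [22, 25] computes the LP-relaxation bound for (1) under such constraints. The remaining difficulty is rounding. Low energy requires neighbors to be strongly correlated, whereas constraint-preserving schemes such as [3, 7, 24] pay no attention to which nodes are neighbors.

Earlier guarantees for many labels concern upper bounds on class sizes. For the Potts model, Naor and Schwartz [19] lose $O(\log n)$ in energy and exceed capacities by a factor $O(\log P)$. For graph partitioning with label-dependent node sizes, Makarychev and Makarychev [18] exceed capacities by a factor $5+\varepsilon$. Their loss in energy is $O(\sqrt{\log n\log P})$, and $O(1)$ on minor-free graphs. Violation $1+\varepsilon$ is possible with unit sizes and no unary terms [20]. For general metric potentials, Andrews et al. [1] obtain an $O(\log n)$-approximation when $P$ is fixed, and show that a growing violation is unavoidable otherwise.

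In this paper we prove that the two demands on a rounding are compatible, with a loss that does not depend on $n$, $P$ or $M$ (Theorem 1 and Corollary 1). We then give three approximation results.

- On any graph, capacities can be met within a factor $2+\varepsilon$. General linear constraints can be met up to ten times the largest contribution of one connected segment of a reference labeling. The loss in energy is $O(\log n)$, and $O(1)$ on planar and minor-free graphs (Theorem 2).
- On grids with edge weights of bounded ratio, the LP-relaxation of [25] can be rounded with constant loss to a labeling with *exactly* the prescribed areas (Theorem 3).
- For every metric potential and any packing constraints, a polylogarithmic bicriteria approximation is computable in polynomial time (Theorem 4). This covers capacitated metric labeling [1] with unbounded $P$.

To our knowledge, no guarantees of the last two kinds were known.

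Section 2 develops the rounding scheme, section 3 proves the approximation results, and section 4 examines how far they could be improved.

## 2 Constraint Preserving Rounding

### 2.1 Fractional labelings

We write $\|\cdot\|$ for the $\ell_1$-norm, $e_s$ for unit vectors, and $x_+=\max(x,0)$. A fractional labeling $y$ assigns a probability vector $y_j$ to each node. The LP-relaxation of (1) minimizes the convex function $U(y)+W(y)$, where $U(y)=\sum_{j,p}\theta_{jp}y_{jp}$ and

$$W(y)=\sum_{(i,j)\in\mathcal E}\Big(w_{ij}+\sum_pC_{ij,p}\min(y_{ip},y_{jp})\Big)=\sum_{(i,j)\in\mathcal E}\Big(\tfrac12w_{ij}\|y_i-y_j\|+\sum_p(w_{ij}+C_{ij,p})\min(y_{ip},y_{jp})\Big).$$

If a random labeling $t$ has marginals $y$, then $\Pr[t_i=t_j=p]\le\min(y_{ip},y_{jp})$. Therefore

$$\mathbb E\,E(t)\le U(y)+W(y)+\sum_{(i,j)\in\mathcal E}w_{ij}\Pr[t_i\ne t_j]. \tag{3}$$

We use the Beck–Fiala theorem [7]: given vectors of $\ell_1$-norm at most 1, one can compute in polynomial time signs for which the signed sum has $\ell_\infty$-norm at most 2. Multiplying all the signs by one fair random sign makes each of them unbiased. We call the result *balanced signs*.

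In this section nodes choose from an abstract finite set $\mathcal S$ of *options*. Later an option will be a label together with a region that it may occupy.

### 2.2 Quantization of non-negative vectors

We first allow the total mass at a node to change slightly. The aim is to make close vectors exactly equal.

**Lemma 1** *Let $\eta\in(0,1]$, let $u_j\in\mathbb R_{\ge0}^{\mathcal S}$ satisfy $\|u_j\|\le1$, and let $b_{js}\in\mathbb R^M$ satisfy $\sum_j\|b_{js}\|\le1$ for every $s$. In time polynomial in the input and $1/\eta$ one can sample non-negative vectors $u'_j$ with dyadic entries such that*

*(a) $\mathbb E u'_j=u_j$;*

*(b) always $\big\|\sum_{j,s}b_{js}(u'_{js}-u_{js})\big\|_\infty\le\eta$, and $\big|\|u'_j\|-\|u_j\|\big|\le\eta$ for all $j$;*

*(c) $\Pr[u'_i\ne u'_j]\le O(\eta^{-4})\|u_i-u_j\|$ for all $i,j$;*

*(d) the least common denominator $N_j$ of the entries of $u'_j$ is always $O(\eta^{-4}+|\mathcal S|/\eta)$, and $\mathbb EN_j^4=O(\eta^{-16})$.*

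*Proof.* We remove one binary digit at a time, as in [17]. Choose a power of two $N_0=\Theta(\eta^{-4})$ with a sufficiently large constant. Let $N_1$ be the least power of two with $N_1\ge\max(N_0,2|\mathcal S|/\eta)$.

First replace $u_{js}$ by $\lfloor N_1u_{js}+\omega_s\rfloor/N_1$, with $\omega_s$ uniform in $[0,1)$. This map is unbiased and monotone, so it preserves $\|u_i-u_j\|$ in expectation. It contributes at most $|\mathcal S|/N_1\le\eta/2$ to each error in (b).

Declare all nodes active and run stages $N=N_1,N_1/2,\dots,2N_0$. A node that *stops* becomes inactive and never changes again. At the start of stage $N$, every active node has $Nu_j$ integral and $\|u_j\|\le2$. Call $s$ *odd for $j$* if $Nu_{js}$ is odd. A node has at most $2N$ odd options. The stage has two steps.

1. Distribute the options independently and uniformly among $R=\lceil N^{3/4}\rceil$ groups. Stop every node that has more than $12N^{1/4}$ odd options in some group.
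2. Process the groups in turn. For each option $s$ in the group, sum $b_{js}$ over the active nodes for which $s$ is odd. Compute balanced signs $\chi_s$ for these sums, and add $\chi_s/N$ to the corresponding entries $u_{js}$. After each group, stop every node whose norm differs by more than $N^{-1/4}$ from its value at the start of the stage.

All updates are unbiased and preserve non-negativity, which gives (a). Nodes that remain active have no odd option left. The stage changes the statistics by at most $2R/N\le4N^{-1/4}$. One group changes $\|u_j\|$ by at most $12N^{-3/4}$, so the stage changes it by at most $13N^{-1/4}$. Over all stages these bounds sum to $O(N_0^{-1/4})\le\eta/2$. This proves (b) and maintains $\|u_j\|\le2$.

Given the past, a node stops in stage $N$ with probability at most

$$\phi_N=R\,2^{-12N^{1/4}}+2\exp(-N^{1/4}/576).$$

The first term is the Chernoff bound for step 1, where each count has mean at most $2N^{1/4}$. The second is Azuma's inequality for $R$ increments bounded by $12N^{-3/4}$. A node stopped in stage $N$ has $N_j\le N$. Hence $N_j\le N_1$ and $\mathbb EN_j^4\le N_0^4+\sum_NN^4\phi_N$, which gives (d).

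While $i$ and $j$ are both active, $|u_{is}-u_{js}|$ is a martingale. Indeed, the difference changes only if $s$ is odd for exactly one of the two nodes. In that case it has absolute value at least $1/N$ and moves by an unbiased $\pm1/N$. Distinct vectors at resolution $1/N$ are at distance at least $1/N$. Thus, if $\delta$ is the original distance $\|u_i-u_j\|$, the two nodes reach resolution $1/N$ active and distinct with probability at most $N\delta$.

Active nodes with equal vectors evolve identically from then on. So $u'_i\ne u'_j$ requires that the two nodes be distinct at the last resolution that both reach while active. Therefore

$$\Pr[u'_i\ne u'_j]\le\Big(N_0+\sum_N2N\phi_N\Big)\delta=O(\eta^{-4})\,\delta.\qquad\square$$

### 2.3 Restoring the normalization

Rescaling $u'_j$ to a probability vector would lose the control of statistics, since errors of size $\eta$ would add up over all nodes. Instead we create at each node one entry large enough to absorb the error.

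**Theorem 1** *Let $z_j$, $j\in\mathcal V$, be probability vectors on $\mathcal S$. Let $A(z)=\sum_{j,s}a_{js}z_{js}$, where*

$$\sum_{j:\,z_{js}>0}\|a_{js}\|\le1\quad\text{for every }s\in\mathcal S. \tag{4}$$

*For $\varepsilon\in(0,1]$ one can sample, in time polynomial in the input and $1/\varepsilon$, probability vectors $\hat z_j$ with dyadic entries such that*

$$\mathbb E\hat z=z,\qquad \|A(\hat z)-A(z)\|_\infty\le\varepsilon\ \text{ always},\qquad \Pr[\hat z_i\ne\hat z_j]\le O(\varepsilon^{-4})\|z_i-z_j\|\ \text{ for all }i,j.$$

*Proof.* We may assume that $z_{js}=x_s[j\in\mathcal V_s]$ for some $x_s>0$ and $\mathcal V_s\subseteq\mathcal V$, and that $a_{js}=0$ outside $\mathcal V_s$. To arrange this, list the distinct positive values $\tau_1<\tau_2<\cdots$ of $z_{js}$ for a given $s$, and put $\tau_0=0$. Replace $s$ by copies with weights $\tau_k-\tau_{k-1}$ and sets $\{j:z_{js}\ge\tau_k\}$. This preserves distances, statistics and (4). The copies are added together at the end.

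**Comparing options.** Let $m(s,r)=\sum_{j\in\mathcal V_s\cap\mathcal V_r}\|a_{js}\|$, and write $r\preceq s$ if $m(r,s)\le m(s,r)$. Any two options are comparable, although the relation need not be transitive. Put

$$\alpha_{js}=\sum_{r\preceq s}z_{jr},\qquad v_{js}=\sum_{r\preceq s}z_{jr}(e_s-e_r),\qquad b_{js}=\tfrac12[j\in\mathcal V_s]\sum_{r\preceq s}z_{jr}(a_{js}-a_{jr}).$$

The direction $v_{js}$ moves mass to $s$ from the options below it. Its effect on the statistics is bounded, because

$$\sum_j\|b_{js}\|\le\tfrac12\sum_{r\preceq s}x_r\big(m(s,r)+m(r,s)\big)\le\sum_rx_r\,m(s,r)=\sum_{j\in\mathcal V_s}\|a_{js}\|\le1. \tag{5}$$

**Creating a large entry.** Let $u_{js}=z_{js}(\alpha_{js}-\frac14)_+$. Two independent samples $r,s$ from $z_j$ satisfy $r\preceq s$ with probability at least $\frac12$. Hence $\sum_sz_{js}\alpha_{js}\ge\frac12$, and $\frac14\le\|u_j\|\le\frac34$.

By (5) we can apply Lemma 1 to $u$ and $b$ with $\eta=\frac18$. Each resulting $u'_j$ is nonzero and has norm at most 1. By unbiasedness, its support lies in that of $u_j$. Set $\gamma=\varepsilon/4$ and

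$$z'_j=z_j+\gamma\sum_s(u'_{js}-u_{js})v_{js}.$$

Then $\mathbb Ez'=z$, the entries of $z'_j$ sum to 1, and $\|A(z')-A(z)\|_\infty\le\gamma/4$. Moreover,

$$z'_{jr}=z_{jr}+\gamma\alpha_{jr}(u'_{jr}-u_{jr})-\gamma z_{jr}\sum_{s\succeq r}(u'_{js}-u_{js})\ge(1-2\gamma)z_{jr}+\gamma\alpha_{jr}u'_{jr}\ge0.$$

Let $r_j$ be the first option, in a fixed order, in the support of $u'_j$. Since $\alpha_{jr_j}>\frac14$ and $u'_{jr_j}\ge1/N_j$, we have

$$z'_{jr_j}\ge\gamma/(4N_j). \tag{6}$$

Fix $i,j$ and let $\delta=\|z_i-z_j\|$. The definitions give $|\alpha_{is}-\alpha_{js}|\le\delta$, $\|u_i-u_j\|\le2\delta$, $\|v_{is}\|\le2$ and $\|v_{is}-v_{js}\|\le2\delta$. Thus $\Pr[u'_i\ne u'_j]=O(\delta)$. When $u'_i=u'_j$ we have $r_i=r_j$, $N_i=N_j$, and

$$\|z'_i-z'_j\|\le\delta+\gamma\sum_s\big(|u_{is}-u_{js}|\,\|v_{is}\|+|u'_{js}-u_{js}|\,\|v_{is}-v_{js}\|\big)\le\delta+8\gamma\delta\le3\delta. \tag{7}$$

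**Absorbing the error.** For each power of two $N$, apply Lemma 1 with $\eta=\gamma/(4N)$ to the nodes with $N_j=N$. The options are now pairs $(s,r)$ with $s\ne r$. Node $j$ has entries $z'_{js}[r=r_j]$ and coefficient vectors $\frac12(a_{js}-a_{jr})$. These satisfy the hypothesis of the lemma by (4).

For $s\ne r_j$, let $\hat z_{js}$ be the resulting entry at $(s,r_j)$. Choose $\hat z_{jr_j}$ so that the entries of $\hat z_j$ sum to 1. This entry is non-negative by (6) and Lemma 1(b). The step is unbiased and changes the statistics by at most $\sum_N2\gamma/(4N)\le\gamma$. The total error is therefore at most $\varepsilon$.

Finally, (7) and Lemma 1(c) give

$$\Pr[\hat z_i\ne\hat z_j]\le\Pr[u'_i\ne u'_j]+O(\gamma^{-4})\,\mathbb EN_j^4\cdot3\delta.$$

The denominator $N_j$ comes from the first application of the lemma, where $\eta=\frac18$. So $\mathbb EN_j^4=O(1)$, and the bound is $O(\varepsilon^{-4})\delta$. Also $N_j=O(|\mathcal S|)$, so the running time is polynomial. $\square$

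### 2.4 Reduction to problems without edges

Call a maximal set of nodes with the same vector $\hat z_j$ an *atom*. Theorem 1 already accounts for all edges between atoms. We may therefore round the atoms by any unbiased method that ignores the graph.

**Corollary 1** *Assume (4).*

*(a) One can sample in polynomial time options $s_j$ with marginals $z_j$ such that $\Pr[s_i\ne s_j]\le O(1)\|z_i-z_j\|$ for all $i,j$, and always $\big\|\sum_ja_{js_j}-A(z)\big\|_\infty\le5$.*

*(b) Suppose that each option $s$ has a label $p(s)$ and $a_{js}=\mu_{jp(s)}e_{p(s)}$ with $\mu\ge0$. One can sample in polynomial time labels $t_j$, with the marginals induced by $z_j$, such that $\Pr[t_i\ne t_j]\le O(\varepsilon^{-4})\|z_i-z_j\|$, and always $\sum_{j:t_j=p}\mu_{jp}\le A(z)_p+1+\varepsilon$ for every $p$.*

*Proof.* (a) Use Theorem 1 with $\varepsilon=1$. For an atom $B$ and an option $s$ in its support, $a_{Bs}=\sum_{j\in B}a_{js}$ has norm at most 1. Suppose all entries are multiples of $1/N$, where $N\ge2$ is a power of two. Each atom has an even number of odd options, so we can pair them. Apply balanced signs to the vectors $\frac12(a_{Bs}-a_{Br})$ of all pairs, and move mass $1/N$ within each pair accordingly. This halves $N$, is unbiased, and changes the statistics by at most $4/N$. These errors sum to at most 4.

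(b) View atoms as jobs and labels as machines. Every job has size at most 1 on each machine in its support. The construction of Shmoys and Tardos [24] writes a fractional assignment, in polynomial time, as a convex combination of integral ones. In each of them, a machine's load exceeds its fractional load by at most the largest size in its support. Sample from this combination. $\square$

## 3 Global constraints

### 3.1 Arbitrary graphs

To satisfy (4) we split each label into regions of small mass. We use the following standard fact. For any edge lengths and any $\tau>0$, one can sample in polynomial time a partition of $\mathcal V$ into parts of diameter at most $\tau$, measured by shortest paths in $G$, that separates an edge of length $\ell$ with probability at most $\beta\ell/\tau$. Here $\beta\ge1$ is $O(\log n)$ for all graphs [6] and $O(1)$ for graphs excluding a fixed minor [11, 13]. The next lemma combines this with a grouping by marginals, as in [12].

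**Lemma 2** *Let $D$ be a pseudometric on $\mathcal V$, let numbers $x_j\ge0$ satisfy $|x_i-x_j|\le D(i,j)$, and let $\eta\in(0,1)$. One can sample a partition of $\{j:x_j>0\}$ into cells such that any $i,c$ in one cell satisfy $x_c\le2x_i$ and $D(i,c)\le\eta x_i$, and every edge satisfies*

$$\min(x_i,x_j)\Pr[i,j\text{ lie in different cells}]\le4\beta D(i,j)/\eta.$$

*Proof.* Choose $\omega$ uniformly in $[1,2)$ and group the nodes by the interval $[\omega2^k,\omega2^{k+1})$ containing $x_j$. Values $0<x_i\le x_j$ are separated with probability at most $2(x_j-x_i)/x_i$. Intersect group $k$ with a random partition of diameter $\eta\omega2^k$, using edge lengths $D$. Shortest-path distances dominate $D$, so the cells have the required form. An edge within a group is separated with probability at most $2\beta D(i,j)/(\eta x_i)$. $\square$

A *segment* of a labeling is a connected component $B$ of a class $\{j:t_j=p\}$. Its *mass* is $\sum_{j\in B}\|a_{jp}\|$.

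**Theorem 2** *There are randomized polynomial-time algorithms for the energy (1) with the following guarantees.*

*(a) Let arbitrary constraints on the coordinates of (2) and a number $\sigma>0$ be given. Suppose a labeling $t^*$ satisfies the constraints and all its segments have mass at most $\sigma$. Then the output violates each constraint by at most $10\sigma$ and has expected energy $O(\beta)E(t^*)$.*

*(b) Let the constraints be capacities $\sum_j\mu_{jp}y_{jp}\le1$, one per label, with $\mu\ge0$. Suppose $t^*$ satisfies them and $\varepsilon\in(0,1]$. Then every load in the output is at most $2+\varepsilon$, and the expected energy is $O(\beta\varepsilon^{-5})E(t^*)$.*

*Proof.* In case (b) put $a_{jp}=\mu_{jp}e_p$ and $\sigma=1$. We minimize $U(y)+W(y)+\sum_{(i,j)\in\mathcal E}\sum_pw_{ij}D_p(i,j)$ over fractional labelings $y$ and pseudometrics $D_p$. We impose the global constraints and

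$$|y_{ip}-y_{jp}|\le D_p(i,j),\qquad \sum_i\|a_{ip}\|\big(y_{jp}-D_p(i,j)\big)_+\le\sigma y_{jp}. \tag{8}$$

The second family consists of spreading constraints in the spirit of [18, 19]. The whole problem can be written as a linear program of polynomial size.

The labeling $t^*$ gives a feasible point. Set $D_p(i,j)=0$ if $i,j$ lie in one segment of label $p$ or neither has label $p$, and set $D_p(i,j)=1$ otherwise. On an edge, $\sum_pD_p(i,j)=2[t_i^*\ne t_j^*]$. Hence the optimum is at most $3E(t^*)$.

Apply Lemma 2 to $(y_{jp})_j$ and $D_p$ for each label. The options are the pairs $(p,B)$ with $B$ a cell of label $p$. Put $z_{j,(p,B)}=y_{jp}[j\in B]$ and $a_{j,(p,B)}=a_{jp}$, so that $A(z)=A(y)$. Applying (8) to any $j\in B$ shows that $\sum_{i\in B}\|a_{ip}\|\le\sigma/(1-\eta)$. On every edge,

$$\mathbb E\|z_i-z_j\|\le\sum_p\Big(|y_{ip}-y_{jp}|+\frac{8\beta}{\eta}D_p(i,j)\Big)\le\frac{9\beta}{\eta}\sum_pD_p(i,j).$$

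Rescale the coefficients by $(1-\eta)/\sigma$, so that (4) holds. For (a), take $\eta=\frac12$ and use Corollary 1(a). For (b), take $\eta=\varepsilon/3$ and use Corollary 1(b) with accuracy $\eta$. The loads are then at most $1+(1+\eta)/(1-\eta)\le2+\varepsilon$. In both cases (3) bounds the energy. $\square$

### 3.2 Exact areas on grids

On a grid any region can be subdivided cheaply, which lets us remove the error in the areas altogether. We need Kleinberg–Tardos rounding in an explicit form.

**Lemma 3** *Given probability vectors $q_j$, one can compute in polynomial time a list of labelings with probabilities whose marginals are $q_j$ and for which $\Pr[t_i\ne t_j]\le\|q_i-q_j\|$.*

*Proof.* The process of [14] repeatedly picks a label $p$ and a threshold $\tau\in(0,1]$ uniformly, and gives $p$ to all unlabeled nodes with $q_{jp}\ge\tau$. An unlabeled node eventually receives $p$ with probability $q_{jp}$. Two unlabeled nodes are labeled at different steps with probability $\|q_i-q_j\|/\sum_p\max(q_{ip},q_{jp})\le\|q_i-q_j\|$.

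So for every partial history we know the conditional probabilities of all events "$t_j=p$" and "$i,j$ are labeled at different steps". Maintain a weighted list of histories. Expand each unfinished history by its polynomially many possible next steps that label a new node. Then use Carathéodory's theorem to shorten the list to polynomial length while preserving the averages of these conditional probabilities. After $n$ rounds all histories are complete. $\square$

**Theorem 3** *Let $G$ be a finite subgraph of the grid $\mathbb Z^d$, $d\ge2$. Let $c_1\ge\dots\ge c_P\ge1$ be integers, put $\Gamma=\sum_{p\ge2}c_p^{1-1/d}$, and let $y$ be a fractional labeling with $\sum_jy_{jp}=c_p$. One can sample in polynomial time a labeling $t$ with marginals $y$ in which every label $p$ has exactly $c_p$ nodes, and*

$$\mathbb E\,E(t)\le U(y)+25\,W(y)+24d\,w_{\max}\Gamma. \tag{9}$$

*On the full grid $\{1,\dots,m\}^d$, rounding the LP optimum gives a $(25+48d\,w_{\max}/w_{\min})$-approximation in expectation.*

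*Proof.* Give label $p\ge2$ the level $k_p=\lfloor\frac1d\log_2c_p\rfloor$, and put $k_1=\infty$. Let $y_j^k=\sum_{p:k_p=k}y_{jp}$ and $F_j^k=\sum_{p:k_p\ge k}y_{jp}$. For an edge $(i,j)$ write $\delta=\|y_i-y_j\|$.

**Starting levels.** Scan the labels in the order $P,\dots,1$, and let the vector $f_j\le y_j$ consist of the first half of the mass of $y_j$. We claim that $\|f_i-f_j\|\le\delta$. After possibly exchanging $i$ and $j$, the inequality $f_{ip}>f_{jp}$ occurs only before the median label of $y_j$, where $f_{jp}=y_{jp}$. Thus $\sum_p(f_{ip}-f_{jp})_+\le\delta/2$, and the claim follows because $f_i$ and $f_j$ have equal mass.

Sample labels from the vectors $2f_j$ by Lemma 3, and let $\kappa_j$ be the level of the label sampled at $j$. Then

$$F_j^{\kappa_j}\ge\tfrac12,\qquad\Pr[\kappa_j=k]\le2y_j^k,\qquad\Pr[\kappa_i\ne\kappa_j]\le2\delta. \tag{10}$$

**The invariant.** We process the finite levels in decreasing order and maintain a fractional labeling with exact areas. Some nodes become *exceptional*, and their vectors are then frozen. After level $k$, any other node with $\kappa_j<k$ still has vector $y_j$. Any other node with $\kappa_j\ge k$ has a current label $t_j$ of level at least $k$, and its vector is

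$$F_j^k\,e_{t_j}+\sum_{p:k_p<k}y_{jp}e_p. \tag{11}$$

Initially all vectors equal $y_j$, and $t_j=1$ wherever $\kappa_j=\infty$.

**One level.** At level $k$, each node receives a proposal, which is either a new current label or "keep". Its distribution $q_j^k$ is as follows.

- If $\kappa_j=k$, label $p$ has probability $y_{jp}/F_j^k$ whenever $k_p\ge k$.
- If $\kappa_j>k$, label $p$ has probability $y_{jp}/F_j^k$ whenever $k_p=k$.
- All remaining probability goes to "keep".

Exceptional nodes ignore proposals. For other nodes, adopting the proposal and passing to the vector required by the invariant is an unbiased update. It changes only the entries of labels with $k_p\ge k$. Let $m_k$ be the number of such labels other than 1.

Compute a distribution over joint proposals by Lemma 3. Partition the grid into cubes of side $2^k$ with a uniformly random shift, and give each cube its own copy of this distribution. The vector of a node is its updated vector averaged over the distribution of its cube. At this point all areas are exact.

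The choices of cube distributions that keep the $m_k$ areas exact form a polytope. On it the area of label 1 is exact as well. Move to a random vertex of this polytope whose expectation is the current point. At a vertex, the number of positive variables is at most the number of cubes plus $m_k$. Hence at most $m_k$ cubes have more than one outcome in their support. This is the counting argument of the Shapley–Folkman lemma.

Cubes with a single outcome adopt it. Split every other cube into cubes of half the side, which inherit its distribution, and repeat. Once the side is 1, at most $m_k$ nodes remain undecided. They become exceptional.

After level 0 all non-exceptional nodes are integral. The exceptional vectors form a point of a transportation polytope with integer margins, which we round to a random integral point with the same expectation. Every step is unbiased and preserves all areas.

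**Cut edges.** An edge with $t_i\ne t_j$ falls under at least one of the following cases.

(i) It touches an exceptional node, or joins two parts of a cube that was split. Splitting a cube of side $2^r$ affects at most $d\,2^{r(d-1)}$ edges. So there are at most $\sum_k4d\,m_k2^{k(d-1)}\le8d\,\Gamma$ such edges.

(ii) At some level $k$ it joins two of the initial cubes, and an endpoint adopts a proposal other than "keep". The first event has probability $2^{-k}$. Given the shift, node $j$ adopts such a proposal with probability at most $\Pr[\kappa_j=k]+2y_j^k\le4y_j^k$. The expected number of these edges is at most $8d\sum_{p\ge2}c_p2^{-k_p}\le16d\,\Gamma$.

(iii) It has $\kappa_i\ne\kappa_j$. By (10) this has probability at most $2\delta$.

(iv) It has $\kappa_i=\kappa_j=\kappa$, and at some level $k\le\kappa$ a cube containing both endpoints adopts an outcome in which their proposals differ. The weight of such outcomes is a martingale as long as the endpoints share a cube. So, given $\kappa$, the probability at level $k$ is at most $\|q_i^k-q_j^k\|$. For $k=\kappa$ this is at most $2\delta/F_i^k\le4\delta$. For $k<\kappa$, the bounds $F^k_i,F^k_j\ge\frac12$ and $|F_i^k-F_j^k|\le\delta/2$ give

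$$\|q_i^k-q_j^k\|\le4\sum_{p:k_p=k}|y_{ip}-y_{jp}|+4\delta y_j^k.$$

Since $\sum_{k<\kappa}y_j^k\le\frac12$, case (iv) has probability at most $10\delta$.

Now (9) follows from (3) and $\sum_{(i,j)\in\mathcal E} w_{ij}\|y_i-y_j\|\le2W(y)$. In the full grid, every set of $c\le n/2$ nodes has at least $c^{1-1/d}$ boundary edges [8]. So every labeling with the prescribed areas has energy at least $w_{\min}\Gamma/2$, which gives the approximation ratio. $\square$

### 3.3 Metric potentials

We now decompose over a hierarchy of groups of labels. Replace the pairwise terms of (1) by $w_{ij}\rho(t_i,t_j)$, where $\rho$ is any pseudometric on the labels. Impose $M$ packing constraints $\sum_{j,p}v^m_{jp}y_{jp}\le1$ with $v\ge0$.

**Theorem 4** *Suppose a labeling $t^*$ satisfies the packing constraints, and let $L=\log(2nPM)$. A polynomial-time algorithm finds, with probability at least $\frac12$, a labeling of energy $O(L^6)E(t^*)$ in which the left-hand side of every constraint is $O(L^7)$.*

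*Proof.* We use the relaxation whose variables are consistent distributions on the labels of every set of at most three nodes. Denote their probabilities by $\widetilde\Pr$ and the node marginals by $y$. Minimize the expected energy subject to conditional packing constraints, in the spirit of [5]:

$$\sum_{i,p}v^m_{ip}\,\widetilde\Pr[t_i=p,\ t_c=q]\le y_{cq}\qquad\text{for all }m,\ c\in\mathcal V\text{ and }q. \tag{12}$$

The optimum is at most $E(t^*)$.

By [10] and the depth reduction of [4], we can sample a rooted tree of depth $h=O(\log P)$ whose leaves are the labels, with two properties. Each edge is at most half as long as the edge above it. The tree distance dominates $\rho$ and has expectation $O(\log P)\rho$. Edges of length zero let us accommodate labels at distance zero and place all leaves at depth $h\ge1$.

Identify a tree vertex $T$ with the set of labels below it. Let $\lambda_T$ be the length of the edge above $T$, with $\lambda_T=0$ at the root. Write $Q>T$ if $Q$ is a proper ancestor of $T$. Put

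$$y_{iT}=\sum_{p\in T}y_{ip},\qquad D_T(i,j)=\widetilde\Pr[\text{exactly one of }t_i,t_j\text{ lies in }T].$$

Each $D_T$ is a pseudometric, and the relaxed tree distance on an edge is $\sum_T\lambda_TD_T(i,j)$.

**Weights.** Set $\eta=1/(12h)$. For each non-root $T$, apply Lemma 2 to $(y_{iT})_i$ and $D_T$, and choose a center in every cell. The root has the single cell $\mathcal V$. An option is a pair (tree vertex, cell).

If the $T$-cell of $i$ has center $c$, put $g^T_{ip}=\widetilde\Pr[t_i=p,\ t_c\notin T]$ for $p\in T$. Put $g^T_{ip}=0$ if $T$ is the root or $y_{iT}=0$. By Lemma 2, $\sum_{p\in T}g^T_{ip}\le\eta y_{iT}$. Define

$$u_i(T)=\Big(\big(\tfrac14+3\eta\operatorname{depth}T\big)y_{iT}-\sum_{Q>T}\sum_{p\in T}g^Q_{ip}\Big)_+,\qquad\bar u_i(T)=u_i(T)+\eta y_{iT}.$$

Then $u_i(T)\le y_{iT}/2$ and $\bar u_i(T)\le y_{iT}$. If $T$ is not a leaf and $u_i(T)>0$, summing over the children $T'$ of $T$ gives

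$$\sum_{T'}u_i(T')\ge u_i(T)+2\eta y_{iT}\ge(1+\eta)\bar u_i(T). \tag{13}$$

**The algorithm.** All nodes start with the root option and descend one level per step. Let $R=\Theta(h^2L)$ be an integer, with a sufficiently large constant. A node $i$ at $T$ gives weight $\pi_{is}=u_i(T')/\bar u_i(T)$ to each option $s$ formed by a child $T'$ and the $T'$-cell of $i$. Its other weights are zero. One step proceeds as follows.

1. Draw independent uniform $\omega_s\in[0,1)$, and give node $i$ exactly $n_{is}=\lfloor R\pi_{is}+\omega_s\rfloor$ tickets for option $s$. Abort if some node has fewer than $R$ tickets.
2. Each node sorts its tickets according to a common order on options, in which $\lambda_s:=\lambda_{T'}$ is non-increasing.
3. Each group of nodes currently holding the same option draws one position uniformly from $\{1,\dots,R\}$, independently of other groups. Each of its nodes takes its own ticket at that position.

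By (13) and the Chernoff bound, the algorithm aborts with probability at most $\frac18$. Node $i$ takes option $s$ with probability at most $\pi_{is}$. The product of these bounds along a path telescopes, so for any fixed tree and cells,

$$\Pr[i\text{ reaches }T]\le4u_i(T)\le2y_{iT}. \tag{14}$$

**Constraints.** Fix one constraint $v$. For $y_{iT}>0$ define

$$\psi_i(T)=\frac1{\bar u_i(T)}\sum_{p\in T}v_{ip}\Big(y_{ip}-\sum_{Q\ge T}g^Q_{ip}\Big)_+.$$

Write $\psi_{is}=\psi_i(T')$ for an option $s=(T',B)$ with $i\in B$. This potential has three properties.

- We have $\sum_s\pi_{is}\psi_{is}\le\psi_i(T)$, because $u_i(T')\le\bar u_i(T')$ and descending only adds subtracted terms.
- At a leaf $T=\{p\}$ with $u_i(T)>0$, we have $\psi_i(T)\ge v_{ip}(\frac12-\eta)/(\frac12+\eta)\ge v_{ip}/2$.
- Every cell $B$ of $T$ has $\sum_{i\in B}\psi_i(T)\le24h$. At the root the sum is at most 4. Otherwise let $c$ be the center, so that $y_{ip}-g^T_{ip}=\widetilde\Pr[t_i=p,\ t_c\in T]$. The numerators sum to at most $y_{cT}$ by (12), and each denominator is at least $\eta y_{cT}/2$.

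We use the following consequence of Bernstein's inequality. If $X$ is a non-negative constant plus a sum of independent variables in $[0,b]$, then $X\le(1+1/h)\mathbb EX+O(hbL)$, except with probability an arbitrarily small inverse power of $2nPM$.

Let $\Psi$ be the sum of $\psi_i$ at the current positions of all nodes. For a node set $J$, let $H(J)=\sum_s\sum_{i\in J}n_{is}\psi_{is}$. The term of each option is a non-negative constant plus an independent variable in $[0,24h]$. So with high probability

$$H(\mathcal V)\le(1+1/h)R\Psi+O(h^2L),\qquad H(J)=O(hR)\ \text{ for each group }J\text{ of step 3}.$$

Given the tickets, the groups contribute independently to the next value $\Psi'$. Group $J$ contributes at most $H(J)$, and the total mean is at most $H(\mathcal V)/R$. Hence with high probability $\Psi'\le(1+1/h)^2\Psi+O(h^2RL)$.

Initially $\Psi\le4$, so after $h$ steps $\Psi=O(h^3RL)=O(L^7)$. The load of the constraint is at most $2\Psi$. A union bound over steps, groups and constraints makes the failure probability at most $\frac18$.

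**Energy.** Count aborted runs as having cost zero. By (14), the expected unary cost is at most twice its relaxed value.

For an edge $(i,j)$, charge its final distance to the first step at which its endpoints take different options. Suppose they have taken the same options down to $T$. Let $s$ be the first option in the common order with $n_{is}\ne n_{js}$. Their ticket lists agree on all earlier options. So either they take the same option, or both take options whose edges have length at most $\lambda_s$. In the second case their final distance is at most $4\lambda_s$.

Since $\Pr[n_{is}\ne n_{js}]\le R|\pi_{is}-\pi_{js}|$, inequality (14) bounds the expected charge at $T$, given the cells, by

$$16R\,\bar u_i(T)\sum_s\lambda_s|\pi_{is}-\pi_{js}|. \tag{15}$$

A charge can occur only if $i$ and $j$ share their centers at $T$ and at all its ancestors. In that case the distributions on triples $(i,j,c)$ give

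$$|u_i(T')-u_j(T')|\le hD_{T'}(i,j),\qquad|\bar u_i(T)-\bar u_j(T)|\le(h+1)D_T(i,j).$$

Also $\sum_s\pi_{js}\le1/\eta$. If $T$ is not the root then $\lambda_s\le\lambda_T$, while at the root $\bar u_i=\bar u_j$. Therefore (15) is at most $16R$ times

$$\sum_{T'}\lambda_{T'}\Big(hD_{T'}(i,j)+\min(y_{iT'},y_{jT'})\,[i,j\text{ lie in different }T'\text{-cells}]\Big)+\frac{h+1}{\eta}\lambda_TD_T(i,j).$$

Average over the cells using Lemma 2 and sum over $T$. The expected distance on the edge is at most $O(Rh(h+\beta))\sum_T\lambda_TD_T(i,j)$. Averaging over the tree gives expected energy $O(L^6)E(t^*)$. By Markov's inequality, four times this bound is exceeded with probability at most $\frac14$. The three failure probabilities sum to at most $\frac12$. $\square$

## 4 Lower bounds and discussion

**Tighter binary subproblems.** Vetrov and Osokin [25] suggest strengthening the per-label subproblems. Suppose each capacity constraint is kept inside its subproblem and the subproblems are solved exactly. By LP duality, the resulting bound is attained by distributions $x_{p,\cdot}$ over sets that respect the capacities and together cover each node with total weight 1. Apply Corollary 1(b) and (3) to $z_{j,(p,B)}=x_{p,B}[j\in B]$. This gives loads at most $2+\varepsilon$ and expected energy $O(\varepsilon^{-4})$ times the bound, on every graph. Thus the factor $\beta$ in Theorem 2(b) comes only from relaxing the binary subproblems.

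**Violation of the constraints.** The error in Corollary 1(a) is optimal up to a constant, as a single node with two equally likely options shows. Without edges, Theorem 2(b) is makespan minimization on unrelated machines. There the factor 2 of [15] is the best known, a factor below $3/2$ is NP-hard [15], and a recent preprint [2] gives conditional hardness of $2-\varepsilon$. For metric potentials, any finite energy ratio requires violation $\Omega((\log P)^{1/2-\varepsilon})$, under the complexity assumption of [1].

**Exact areas.** The term $\Gamma$ in (9) is necessary. For the unit-weight Potts model on the full grid with zero unary terms, $y_{jp}=c_p/n$ has relaxed energy 0, while every feasible labeling costs at least $\Gamma/2$.

Unless $\mathsf P=\mathsf{NP}$, the constant factor in Theorem 3 cannot be made arbitrarily close to 1, even for unit Potts weights and $d=2$. We adapt a reduction of [15]. Take a three-dimensional matching instance on sets $X,Y,Z$ of size $r$ with $O(r)$ triples. For some $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from those with no matching larger than $(1-\gamma)r$ [23].

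Make each triple a label of area 2. Represent each element of $Y\cup Z$ by one pixel. Represent each $x\in X$ that lies in $m_x$ triples by $m_x-1$ dominoes. Use unary terms to restrict these pixels to the triples containing their element, and separate the pieces by pixels forced to a background label. The energy is a fixed $O(r)$ plus the number of cut dominoes.

A perfect matching gives a labeling with no cut domino. Conversely, if no domino of $x$ is cut, the one remaining triple of $x$ must occupy its $Y$-pixel and its $Z$-pixel. So $k$ cut dominoes yield a matching of size at least $r-k$, which gives a constant relative gap.

**Repulsive potentials.** If $C_{ij,p}\le\tau w_{ij}$, replacing the positive $C_{ij,p}$ by zero changes the energy of every labeling by a factor at most $1+\tau$. Theorem 2 and the approximation ratio of Theorem 3 then hold with this extra factor. Some restriction is needed, because with $w_{ij}=0$ and $C_{ij,p}>0$ the zero-energy labelings are proper colorings.

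**Conclusion.** For attractive selfish potentials, rounding can keep neighbors together and preserve global statistics at the same time, with a loss independent of the numbers of labels and constraints. We have not optimized the constants or the exponents in Theorem 4. It remains open whether Corollary 1(a) can approach the Kleinberg–Tardos constant while keeping the error in the statistics bounded.
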